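# A sharp threshold for the curse of dimensionality under generalized target shift: clustered features and optimal transport shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unsupervised domain adaptation when class conditionals and class proportions both change. The $K$ source classes are 1-Lipschitz images of a Gaussian in $\mathbb R^d$. Their means are at least $\Delta$ apart, and their shapes differ by at most $L$ times the distance between their means. The target classes are their images under one unknown optimal transport map $\mathrm{Id}+\nabla h$, where $\nabla h$ is $\lambda$-Lipschitz and $\lambda<1$. Proportions are unknown and bounded below. With these parameters fixed and $d$ large, the difficulty of the problem is decided by
$$\rho=\lambda\sqrt{1+L^2/\sin^2(\pi/K)}.$$
If $\rho<1$, a polynomial-time method with $O(d)$ samples attains an explicit Gaussian-tail risk. With $e^{cd}$ samples, no method improves its worst-case risk by more than a constant factor, even using target labels. If $\rho>1$, every unsupervised method with $e^{cd}$ samples has worst-case risk at least $1/2-o(1)$, however large $\Delta$ is. With $e^{Cd}$ samples and any $\rho$, the minimax risk has the order of the Bayes risk of unshifted Gaussian classes.

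## 1 Introduction

In unsupervised domain adaptation (UDA), a learner receives labelled source samples and unlabelled target samples, and must classify the target. Generalized target shift (`GeTarS`) allows both the class conditionals and the class proportions to change (Zhang et al., 2013). Kirchmeyer et al. (2022) address it with `OSTAR`, which moves pretrained source representations by a single optimal transport (OT) map while reweighting the classes.

Their recovery guarantee concerns exactly known distributions. It assumes that the solution of their problem sends each source conditional onto a target conditional. Following Rakotomamonjy et al. (2020), it also assumes cyclical monotonicity: the correct pairing of conditionals is the cheapest one in Wasserstein distance. However, estimating Wasserstein distances or nonlinear OT maps generally takes a number of samples exponential in the dimension, and representations have hundreds of coordinates. This leaves a basic question open. If the shift really is a shared OT map, can the labels be transferred from a reasonable number of samples?

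We answer this question for the nonparametric model of Section 2.3, which has separated, concentrated source classes and a well-conditioned OT map. The distance between the domains is unrestricted. Our contributions in this model are:

- We locate the threshold between $O(d)$ and $e^{\Theta(d)}$ samples. It couples the conditioning of the shift, the differences between class shapes and the number of classes.
- Below the threshold, we prove that the class means are cyclically monotone and that the source's linear discriminants only need new thresholds. This gives an efficient method that is minimax optimal up to a constant factor until the sample size is exponential.
- Above the threshold, we construct perfectly separated problems whose labels cannot be recovered from $e^{cd}$ samples. We also prove that $e^{Cd}$ samples always suffice, without assuming conditional matching or cyclical monotonicity.

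Section 2 gives the problem and assumptions, Section 3 the results, Section 4 the algorithm and Section 5 related work. Proofs are in Appendix C.

## 2 Proposed approach

### 2.1 Problem definition

The encoder is fixed, so we work in the latent space $\mathbb R^d$, with $K\ge2$ classes. The source and target conditionals are $P_k$ and $Q_k$, with means $a_k$ and $b_k$ and proportions $p_k$ and $q_k$. The learner observes $n$ labelled source samples and $m$ samples from $Q=\sum_kq_kQ_k$, all independent. The target risk of a classifier $f$ is
$$\mathrm{err}(f)=\sum_kq_kQ_k(f\ne k).$$
We write $\gamma$ for the standard Gaussian law on $\mathbb R^d$, $\Psi(t)=\mathbb P(\mathcal N(0,1)>t)$ for the Gaussian tail, and $W_2$ for the Wasserstein-2 distance.

### 2.2 Transferring labels without estimating the map

Our method projects the target on the directions joining the source means. It finds one representative of each target cluster and labels the representatives by linear assignment. It then grows a polyhedron around each of them until every facet lies in a region of low mass. The analysis has to show that the assignment is correct and that good facets exist in these fixed directions.

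### 2.3 Assumptions

The parameters $\Delta\ge1$, $L\ge0$, $\lambda\in(0,1)$ and $q_0\in(0,1/K]$ are known. The distributions and the map are unknown.

**Assumption 1 (Clusters on the source).** $P_k=(g_k)_\#\gamma$ for 1-Lipschitz maps $g_k:\mathbb R^d\to\mathbb R^d$, and $|a_j-a_k|\ge\Delta$ for $j\neq k$.

This covers Gaussians with covariance at most $I$, and all 1-strongly log-concave laws (Caffarelli, 2000). Supports may overlap.

**Assumption 2 (Class shapes).** For all $j,k$,
$$\|(g_j-a_j)-(g_k-a_k)\|_{L^2(\gamma)}\le L|a_j-a_k|.$$

Translates of one law have $L=0$. For Gaussian classes it suffices that $\|\Sigma_j^{1/2}-\Sigma_k^{1/2}\|_F\le L|a_j-a_k|$.

**Assumption 3 (Shared OT shift).** $Q_k=\phi_\#P_k$ for all $k$, where $\phi=\mathrm{Id}+\nabla h$ and $\nabla h$ is $\lambda$-Lipschitz on $\mathbb R^d$.

Thus $\phi$ is an invertible residual block and the gradient of a convex function, hence an OT map. Up to rescaling the target, this covers the gradient of every strongly convex function with Lipschitz gradient.

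**Assumption 4 (Proportions).** $p_k,q_k\ge q_0$ for all $k$.

## 3 Theoretical results

Define
$$\rho=\lambda\sqrt{1+\frac{L^2}{\sin^2(\pi/K)}},\qquad \beta=\sqrt{1-\lambda^2}-\lambda L .$$
If $\rho<1$, then $\beta\ge(1-\rho)/2$, because $\beta(\sqrt{1-\lambda^2}+\lambda L)=1-\lambda^2(1+L^2)\ge1-\rho^2$.

### 3.1 Properties preserved by the shift

Let $\bar P,\bar Q$ be the uniform mixtures of the conditionals. Since $\phi$ is optimal between them, every permutation $\sigma$ satisfies
$$\sum_kW_2^2(P_k,Q_k)\le K\,W_2^2(\bar P,\bar Q)\le\sum_kW_2^2(P_k,Q_{\sigma(k)}).\tag{1}$$
So the conditionals are always cyclically monotone for the squared distance. The next result says when the means inherit this property.

**Proposition 1 (Cyclical monotonicity of means).** Under Assumptions 1–3, every permutation $\sigma$ satisfies
$$\sum_k\langle b_k,a_k-a_{\sigma(k)}\rangle\ \ge\ \frac{1-\rho}{2}\sum_k|a_k-a_{\sigma(k)}|^2 .$$

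The source's discriminant directions also remain useful. The shift reduces their effective separation from $\Delta$ to no less than $\beta\Delta$.

**Proposition 2 (Preserved discriminativity).** Suppose that Assumptions 1–3 hold and $\beta>0$. Let $j\ne k$, let $\hat a_j,\hat a_k$ be within $\eta<\Delta/2$ of $a_j,a_k$, and put $v=(\hat a_j-\hat a_k)/|\hat a_j-\hat a_k|$. There is $t^*$ such that, for all $\delta\ge0$, both
$$Q_k\big(\langle v,z\rangle\ge t^*-(1-\lambda)\delta\big)\quad\text{and}\quad Q_j\big(\langle v,z\rangle\le t^*+(1-\lambda)\delta\big)$$
are at most $2\Psi(\beta\Delta/2-2\eta-\delta)$.

### 3.2 Minimax target risk

Let $\mathcal R(d,n)=\inf_{\hat f}\sup\mathbb E\,\mathrm{err}(\hat f)$. The infimum is over all learners with $m=n$, and the supremum is over all problems satisfying Assumptions 1–4.

**Theorem 1 (Sharp threshold).** There is a constant $A$ depending only on $(K,q_0,\lambda,L)$, and there are constants $c,C>0$ depending also on $\Delta$, such that the following hold for $d\ge C$.

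**(a)** If $\rho<1$ and $Cd\le n\le e^{cd}$, then
$$\tfrac12\Psi(\beta\Delta/2)\le\mathcal R(d,n)\le A\,\Psi(\beta\Delta/2).$$
The lower bound holds even if the target samples are labelled.

**(b)** If $\rho>1$ and $n\le e^{cd}$, then
$$\mathcal R(d,n)\ge\tfrac12-e^{-cd}.$$

**(c)** For every $\rho$, if $n\ge e^{Cd}$, then
$$\tfrac12\Psi(\Delta/2)\le\mathcal R(d,n)\le A\,\Psi(\Delta/2).$$

For large $\Delta$, a risk of one percent therefore costs $O(d)$ samples when $\rho<1$ and $e^{\Theta(d)}$ samples when $\rho>1$. The hard problems in (b) satisfy (1), have uniform proportions, and have disjoint class supports in both domains. Their difficulty is purely statistical.

For $K=2$, the threshold is the point where $\beta$ vanishes. For $K\ge3$, $\beta$ is still positive at the threshold, so for large $\Delta$ the risk jumps from nearly zero to about one half or more. In our hard problems with $K\geq3$ the clusters are easy to find, but their labels can be cyclically permuted without detection.

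The upper bound in (a) follows from a finite-sample result.

**Theorem 2 (Efficient adaptation).** Suppose that Assumptions 1–4 hold and $\rho<1$. Put $\varepsilon=\Psi(\beta\Delta/2)$. There is $C$ depending only on $\rho$ such that, if
$$\Delta\ge C\sqrt{\log(1/q_0)},\qquad n\ge\frac{C\Delta^2(d+\Delta^2)}{q_0},\qquad m\ge\frac{CK^2\Delta^2}{\varepsilon},$$
then the algorithm of Section 4 achieves $\mathrm{err}(\hat f)\le CK^2\varepsilon$ with probability at least $1-\varepsilon$.

Neither the required separation nor the target sample size depends on $d$. The proportions are recovered too, since $\sum_k|Q(\hat f=k)-q_k|\le2\,\mathrm{err}(\hat f)$.

## 4 Implementation

Set $\tau=(1-\rho)^2\Delta/100$ and $\nu=(1-\lambda)/\Delta$. Let $\hat Q$ be the empirical target law.

**Directions.** Compute the empirical source means $\hat a_k$. Put $v_{kj}=(\hat a_j-\hat a_k)/|\hat a_j-\hat a_k|$ and $\|z\|_*=\max_{j\neq k}|\langle v_{kj},z\rangle|$.

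**Representatives.** Call a target sample *dense* if the closed $\|\cdot\|_*$-ball of radius $2\tau$ around it has $\hat Q$-mass at least $q_0/2$. Select a maximal set of dense samples at mutual distances greater than $6\tau$. If it does not have $K$ elements, return any classifier.

**Assignment.** Number the selected samples $z_1,\dots,z_K$ so as to maximize $\sum_k\langle z_k,\hat a_k\rangle$.

**Thresholds.** Start from $t_{kj}=\langle v_{kj},z_k\rangle+4\tau$. While one of the slabs
$$S_{kj}=\{z:\ \langle v_{kj},z\rangle>t_{kj},\ \ \langle v_{ki},z\rangle\le t_{ki}+\nu\ \text{ for all }i\ne k\}$$
has $\hat Q(S_{kj})>21\varepsilon$, increase $t_{kj}$ by $\nu$.

**Inference.** Predict $k$ on $\mathcal C_k=\{z:\langle v_{kj},z\rangle\le t_{kj}\text{ for all }j\ne k\}$. Points in none or in several of these sets are labelled arbitrarily.

Each increase of $t_{kj}$ passes a new sample, so there are at most $K^2m$ increases. The running time is polynomial in $n,m,d,K$.

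## 5 Related work

**UDA.** Zhang et al. (2013) and Gong et al. (2016) treat `GeTarS` with location-scale models. Tachet des Combes et al. (2020) recover proportions once the conditionals agree. The closest works are Kirchmeyer et al. (2022) and Rakotomamonjy et al. (2020). The latter introduced the strategy of clustering the target and labelling the clusters by assignment, which we follow. They verify cyclical monotonicity for small shifts, and for equal-covariance Gaussians whose means undergo a positive definite linear map. Rahbar et al. (2019) assume a strong form of cyclical monotonicity to recover class structure. Ben-David and Urner (2012) prove exponential lower bounds under covariate shift. As in their argument, our lower bounds exploit the fact that a small sample has no close pairs.

**OT for UDA.** Recovery and risk bounds are known for affine OT shifts (Courty et al., 2017; Flamary et al., 2019). Nonlinear guarantees based on estimating the map have rates whose exponents deteriorate with $d$ at fixed smoothness (Hütter and Rigollet, 2021; Cao et al., 2026). Slawski and Sen (2022) show that assignment recovers a permutation of points moved by the gradient of a strongly convex function and observed with additive noise. Their setting is analogous to our case $L=0$, where no threshold appears. The angle $\pi/K$ goes back to Asplund's (1970) study of $K$-cyclically monotone linear maps. Here the shift itself is cyclically monotone of every order, and the threshold arises from averaging it over classes.

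## 6 Conclusion

For concentrated, separated classes under a well-conditioned OT shift, unlimited unlabelled data determine the target labels up to a Gaussian-tail error. Whether a subexponential sample suffices in the worst case depends on the sign of $\rho-1$. When it does, keeping the source's linear directions and adapting only their thresholds is minimax optimal up to a constant factor.

## A Background

We use the following known facts. In (F1) and (F2), $F$ is an $M$-Lipschitz function of a standard Gaussian vector.

**(F1)** $\mathbb P(F-\mathbb EF\ge Mt)\le2\Psi(t)$ for all $t$ (Cirel'son et al., 1976). Indeed, $F-\mathbb EF$ has the law of a Brownian motion stopped by time $M^2$.

**(F2)** If $\mathbb P(F>0)=\Psi(x)$, then $\mathbb P(F>Mt)\le\Psi(x+t)$ for $t\ge0$ (Borell, 1975).

**(F3)** If $\mu$ is an $M$-Lipschitz image of $\gamma$ and $\mu'\le B\mu$ is a probability measure, then $W_2(\mu,\mu')\le M\sqrt{2\log B}$. This follows from Talagrand (1996) by pulling the density back to $\gamma$.

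**(F4)** For $x\ge0$, $x\le-\Psi'(x)/\Psi(x)\le x+1$. Hence $\Psi(x+t)\le e^{-xt}\Psi(x)$ for $t\geq0$. Also $\Psi(x-3/\Delta)\le5\Psi(x)$ when $\Delta\ge30$ and $3/\Delta\le x\le\Delta/2$.

**(F5)** Consider a class of sets of VC dimension $V$ and $m\geq2$ samples. With probability at least $1-\delta$, all its sets satisfy $\hat Q\le2Q+\eta$ and $Q\le2\hat Q+\eta$, where $\eta=C(V\log m+\log(1/\delta))/m$ and $C$ is absolute (Boucheron et al., 2005, Section 5).

**(F6)** Let $w(\mathcal V)=\mathbb E\sup_{y\in\mathcal V}\langle\xi,y\rangle$, with $\xi$ standard Gaussian. An $M$-Lipschitz map multiplies $w$ by at most $M$. A standard Gaussian matrix $G$ with $N$ rows satisfies $\mathbb E\sup_{\mathcal V}|Gy|\le C(\sqrt N\sup_{\mathcal V}|y|+w(\mathcal V))$. These are the Sudakov–Fernique and Chevet inequalities (Vershynin, 2018).

**(F7)** For uniformly continuous $f:\mathbb R^N\to[0,1]$ and $\eta>0$, the function
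$$t\mapsto\sup_y\inf_z\Big(f(z)+\frac{|z-y|^2}{2\eta}-\frac{|y-t|^2}{\eta}\Big)$$
takes values in $[0,1]$ and has a $C/\eta$-Lipschitz gradient, with $C$ absolute (Lasry and Lions, 1986). By the formula, it equals $f(t)$ if $f$ is constant on the ball of radius $3\sqrt\eta$ around $t$.

## B Discussion

**Scope.** Parts (a) and (b) of Theorem 1 leave out $\rho=1$. The upper bounds are informative only for large enough $\Delta$, and the estimator in (c) is not efficient. In the lower bounds the source is known through its samples. We make no such claim for an exactly known source.

**Geometry of the means.** The dependence on $K$ is attained by means on a regular polygon. For equidistant means, the end of Appendix C.1 shows that $\rho$ can be replaced by $\lambda\sqrt{2(1+L^2)}$ in Proposition 1. The same then holds in Theorem 2, whose proof uses $\rho$ only through that proposition and the inequality $\rho\ge\lambda\sqrt{1+L^2}$.

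**Conditional matching.** Our assumptions do not imply the conditional matching assumption of `OSTAR`. Take two equally likely classes, uniform on $[0,1]$ and $[\Delta,\Delta+1]$, and translate both by $t$. Matching conditionals costs at least $2t^2$ in the `OSTAR` objective. Using weights $(1/4,3/4)$ and sending $P_1$ to $Q_1$ and $P_2$ to $\frac13Q_1+\frac23Q_2$ is also feasible. It costs $2t^2-\frac23t\Delta+O(\Delta^2)$, which is smaller for $t\gg\Delta$.

## C Proofs

Write $X_k=g_k(\xi)$ for one common $\xi\sim\gamma$, and $r=\nabla h$. Each $Q_k$ is a 2-Lipschitz image of $\gamma$, and $\phi^{-1}$ is $(1-\lambda)^{-1}$-Lipschitz.

### C.1 Proof of Proposition 1

It suffices to treat one cycle of $\sigma$, indexed by $\mathbb Z/\ell\mathbb Z$ with $2\le\ell\le K$. On sequences of vectors, use the inner product $\sum_k\langle x_k,y_k\rangle$ and define
$$(Dx)_k=x_{k+1}-x_k,\qquad(Mx)_k=x_{k+1}+x_k-\frac2\ell\sum_jx_j .$$
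Telescoping gives $\langle Dy,Mx\rangle=-\langle My,Dx\rangle$, so $Dx\perp Mx$. On the $j$-th nonconstant Fourier mode, the ratio of the multipliers of $M$ and $D$ has modulus $|\cot(\pi j/\ell)|$. Hence $\|Mx\|\le c\|Dx\|$ with $c=\cot(\pi/K)$.

Each function $F=\frac\lambda2|\cdot|^2\pm h$ is convex with $2\lambda$-Lipschitz gradient, so
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac1{4\lambda}|\nabla F(y)-\nabla F(x)|^2 .$$
Expanding for both signs gives the interpolation inequality of Taylor et al. (2017):
$$\Big|h(y)-h(x)-\tfrac12\langle r(x)+r(y),y-x\rangle\Big|\le\frac\lambda4|y-x|^2-\frac1{4\lambda}|r(y)-r(x)|^2 .$$
Sum it around the cycle, with $R_k=r(X_k)$. The values of $h$ cancel, leaving
$$\|DR\|^2+2\lambda|\langle DR,MX\rangle|\le\lambda^2\|DX\|^2 .$$
For $t=\lambda^2/\rho\le\lambda$, this implies
$$\|DR-tMX\|^2\le\lambda^2\|DX\|^2+t^2\|MX\|^2 .$$

Put $\delta=\|Da\|$ and $e=\mathbb E\,DR=Db-Da$. Assumption 2 gives $\mathbb E\|DX\|^2\le(1+L^2)\delta^2$ and $\mathbb E\|MX\|^2\le\|Ma\|^2+c^2L^2\delta^2$. Taking expectations and using Jensen's inequality,
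$$\|e\|^2-2t\langle e,Ma\rangle\le\big(\lambda^2(1+L^2)+t^2c^2L^2\big)\delta^2 .$$
With $\mu=t(1+L^2)$, we deduce
$$\begin{aligned}0&\le\|e+\mu Da+tL^2Ma\|^2\\&\le2\mu\langle e,Da+Ma\rangle+\big(\lambda^2(1+L^2)+t^2c^2L^2+\mu^2+t^2c^2L^4\big)\delta^2 .\end{aligned}$$
Since $1+L^2(1+c^2)=\rho^2/\lambda^2$, the last bracket equals $2\lambda^2(1+L^2)=2\mu\rho$. Thus $\langle e,Da+Ma\rangle\ge-\rho\delta^2$, and
$$2\sum_k\langle b_k,a_k-a_{k+1}\rangle=\langle Db,Da+Ma\rangle=\delta^2+\langle e,Da+Ma\rangle\ge(1-\rho)\delta^2.\qquad\square$$

For equidistant means, one can instead combine $\|e\|\le\lambda\sqrt{1+L^2}\,\delta$ with $\|Da+Ma\|^2=4\sum_k|a_k-\bar a|^2\le2\delta^2$, where $\bar a$ is the average over the cycle.

### C.2 Proof of Proposition 2

Let $f(x)=\langle v,\phi(x)\rangle$ and $\kappa=\sqrt{1-\lambda^2}$. Then
$$f(x+z)-f(x)\ge\langle v,z\rangle-\lambda|z|.\tag{2}$$
Let $s_t$ be the signed distance to $\{f=t\}$, with the sign of $f-t$. It is 1-Lipschitz. By (2) along $v$ and the Lipschitz bound on $f$,
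$$(1-\lambda)|s_t|\le|f-t|\le(1+\lambda)|s_t|.\tag{3}$$
For $t<t'$ we have $\{f\le t\}\subset\{f\le t'\}\subset\{f\le t\}+\frac{t'-t}{1-\lambda}v$. So $s_t(x)$ is Lipschitz in $t$, uniformly in $x$.

The set $\{f=t\}$ is Lebesgue-null, as it meets each line parallel to $v$ once. Suppose that $s_t$ is differentiable at $x$ and $f(x)>t$. Then $\nabla s_t(x)=(x-y)/|x-y|$, where $y$ is a nearest point of $\{f\le t\}$. By (2), that set contains $y-\mathcal K$, where $\mathcal K=\{z:\langle v,z\rangle\ge\lambda|z|\}$. Hence $\langle\nabla s_t(x),z\rangle\ge0$ on $\mathcal K$. For a unit vector, this means $\langle\nabla s_t(x),v\rangle\ge\kappa$. The case $f(x)<t$ is symmetric.

It follows that $s_t$ grows at rate at least $\kappa$ along $v$. Moreover $s_t-\kappa\langle v,\cdot\rangle$ is $\lambda$-Lipschitz, because $|\nabla s_t-\kappa v|^2\le1-\kappa^2$ almost everywhere.

Now write $X_j-X_k=|\hat a_j-\hat a_k|v+e+W$, where $|e|\le2\eta$, $\mathbb EW=0$ and $\mathbb E|W|\le L|a_j-a_k|$. Adding these three displacements in turn gives
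$$\mathbb Es_t(X_j)-\mathbb Es_t(X_k)\ge\kappa|\hat a_j-\hat a_k|-2\eta-\lambda L|a_j-a_k|\ge\beta\Delta-4\eta .$$
By (3) and continuity, some $t^*$ makes the two expectations opposite. Then $\mathbb Es_{t^*}(X_k)\le-(\beta\Delta/2-2\eta)$. By (3), $f\ge t^*-(1-\lambda)\delta$ implies $s_{t^*}\ge-\delta$. Fact (F1) gives the bound for class $k$, and class $j$ is symmetric. $\square$

### C.3 Proof of Theorem 2

The following lemma says that a layer of small mass cannot cut through a class.

**Lemma 1.** Let $F$ be a 2-Lipschitz function of a standard Gaussian vector. Let $\nu,x_0>0$ and $\theta=1-e^{-x_0\nu/2}$. If $\mathbb P(F\le0)\ge\frac12$ and $\mathbb P(0<F\le\nu)<\theta\Psi(x_0)$, then $\mathbb P(F>0)\le\mathbb P(0<F\le\nu)/\theta$.

*Proof.* We may assume $\mathbb P(F>0)=\Psi(x)$ with $0\le x<\infty$. By (F2) and (F4),
$$\mathbb P(0<F\le\nu)\ge\Psi(x)-\Psi(x+\nu/2)\ge(1-e^{-x\nu/2})\Psi(x).$$
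The middle expression decreases on $[0,\infty)$ and is at least $\theta\Psi(x_0)$ at $x_0$. So $x>x_0$, and the claim follows. $\square$

Take $C$ large in terms of $\rho$, and recall that $K\le1/q_0$. Then $\Delta$ is large and $e^{-\Delta^2/4}\le\varepsilon\le q_0$.

**A good event.** The following statements hold together with probability at least $1-\varepsilon$.

1. For all $k$, $|\hat a_k-a_k|\le1/\Delta$.
2. Each ball $B_k=\{z:\|z-b_k\|_*\le\tau\}$ has $\hat Q$-mass at least $q_0/2$. The complement of their union has $\hat Q$-mass less than $q_0/2$.
3. Every box in the coordinates $\langle v_{kj},\cdot\rangle$ satisfies $\hat Q\le2Q+\varepsilon$ and $Q\le2\hat Q+\varepsilon$.

For item 1, Chernoff's bound gives each class $n_k\ge nq_0/2$ samples. The error $|\hat a_k-a_k|$ is $n_k^{-1/2}$-Lipschitz in the underlying Gaussians, and its mean is at most $\sqrt{d/n_k}$ by the Poincaré inequality. By (F1) it exceeds $(\sqrt d+\Delta)/\sqrt{n_k}$ with probability at most $2\Psi(\Delta)$.

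For the other items, condition on the source sample. By (F1), $Q_k(B_k)\ge1-2K^2\Psi(\tau/2)\ge1-q_0/8$, so Chernoff's bound gives item 2. Item 3 is (F5) with $V\le K^2$.

**Representatives.** Assumptions 2 and 3 give
$$|(b_j-b_k)-(a_j-a_k)|\le\lambda\sqrt{1+L^2}\,|a_j-a_k|\le\rho|a_j-a_k|.\tag{4}$$
Hence $\|b_j-b_k\|_*\ge(1-\rho)\Delta-4/\Delta>12\tau$. By item 2, every sample in a ball $B_k$ is dense, and every dense sample is within $3\tau$ of some $b_k$. So exactly one sample within $3\tau$ of each $b_k$ is selected, and no others. Call it $z_k$.

**Assignment.** Put $e_k=\hat a_k-a_k$. For $\sigma\ne\mathrm{id}$, Proposition 1 and (4) give
$$\begin{aligned}\sum_k\langle z_k,\hat a_k-\hat a_{\sigma(k)}\rangle&=\sum_k\Big(\langle b_k,a_k-a_{\sigma(k)}\rangle+\langle b_{\sigma(k)}-b_k,e_{\sigma(k)}\rangle+\langle z_k-b_k,\hat a_k-\hat a_{\sigma(k)}\rangle\Big)\\&\ge\sum_k|a_k-a_{\sigma(k)}|\,(50\tau-2/\Delta-6\tau)>0.\end{aligned}$$
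The assignment is therefore correct.

**The polyhedra stay disjoint.** Take thresholds $t^*_{kj}=-t^*_{jk}$ from Proposition 2 with $\eta=1/\Delta$. We claim that $t_{kj}<t^*_{kj}$ throughout the algorithm.

Apply the proposition with $\delta=9\tau/(1-\lambda)\le0.09(1-\rho)\Delta$. It gives $Q_k(\langle v_{kj},z\rangle\ge t^*_{kj}-9\tau)<1/2$. So $B_k$ contains a point with $\langle v_{kj},z\rangle<t^*_{kj}-9\tau$. This point is within $4\tau$ of $z_k$, which proves the claim initially.

Suppose that the claim holds at some stage and that $t_{kj}\ge t^*_{kj}-\nu$. Then
$$S_{kj}\subset\{\langle v_{kj},z\rangle\ge t^*_{kj}-\nu\}\cap\bigcap_{i\ne k}\{\langle v_{ki},z\rangle\le t^*_{ki}+\nu\}.$$
By Proposition 2 with $\delta=1/\Delta$ and (F4), every class gives this set mass at most $2\Psi(\beta\Delta/2-3/\Delta)\le10\varepsilon$. Thus $\hat Q(S_{kj})\le21\varepsilon$, and $t_{kj}$ is not increased. This proves the claim, so the sets $\mathcal C_k$ are disjoint.

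**The polyhedra are large.** At termination, item 3 gives $Q(S_{kj})\le43\varepsilon$. Let $F(z)=\max_{j\ne k}(\langle v_{kj},z\rangle-t_{kj})$. Then $Q(0<F\le\nu)\le43K\varepsilon$, and $B_k\subset\{F\le0\}=\mathcal C_k$.

Apply Lemma 1 to $F\circ\phi\circ g_k$ with $x_0=\beta\Delta/4$. Here $\theta=1-e^{-\beta(1-\lambda)/8}$ is bounded below in terms of $\rho$. The hypothesis holds because $\varepsilon\le e^{-x_0^2}\Psi(x_0)$ and $\Delta\ge C\sqrt{\log(1/q_0)}$. We obtain $q_kQ_k(\mathcal C_k^c)\le43K\varepsilon/\theta$. Summing over $k$ proves the theorem. $\square$

This also proves the upper bound in Theorem 1(a). For $\Delta$ below the threshold of Theorem 2, choose $A$ so that the bound exceeds one.

### C.4 Proof of Theorem 1(c)

For the lower bound, take $P_k=Q_k=\mathcal N(k\Delta e_1,I)$ with uniform proportions. The Bayes risk is $\frac{2(K-1)}K\Psi(\Delta/2)$.

For the upper bound we use the distance $\mathsf d(\mu,\mu')=\inf\mathbb E\min(|Z-Z'|,1)$, where the infimum is over couplings. By duality, it is the supremum of $\int F\,d(\mu-\mu')$ over 1-Lipschitz $F:\mathbb R^d\to[0,1]$.

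**Lemma 2.** Let $\mu$ be a mixture of at most $K$ laws, each a 2-Lipschitz image of $\gamma$ with weight at least $q_0$. For $\eta\in(0,1)$, it can be estimated to $\mathsf d$-error $\eta$, with probability at least $1-\eta$, from $e^{Cd}$ samples, where $C=C(\eta,K,q_0)$.

*Proof.* The Hermite coefficients of a 2-Lipschitz map $\mathbb R^d\to\mathbb R^d$ satisfy $\sum_\alpha|\alpha||c_\alpha|^2\le4d$. Truncating at degree $D=\lceil4d/\eta^2\rceil$ therefore costs at most $\eta$ in $L^2(\gamma)$. The centered truncations lie in a ball of radius $2\sqrt d$, in dimension at most $d\binom{d+D}{d}\le e^{Cd}$.

A draw from a component is within $4\sqrt d$ of its mean with probability at least $3/4$. Take a first batch of $O(q_0^{-1}\log(K/\eta))$ samples and round it to $\mathbb Z^d$. With probability at least $1-\eta$, every mean is within $5\sqrt d$ of a rounded sample. Taking nets for the means, centered truncations and weights gives a finite family $\mathcal M$ of mixtures. It has $\log|\mathcal M|\le e^{Cd}$ and a member within $O(\eta)$ of $\mu$.

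Following Yatracos (1985), choose for each pair in $\mathcal M$ a test function attaining their distance. Return the member whose integrals of these functions are uniformly closest to the averages over a second batch. By Hoeffding's inequality, $O(\eta^{-2}\log(|\mathcal M|/\eta))$ samples make all averages $\eta$-accurate with probability at least $1-\eta$. The triangle inequality gives error $O(\eta)$. Rescale $\eta$ to conclude. $\square$

In the rest of this proof, implicit constants depend only on $(K,q_0,\lambda)$. We may assume that $\Delta$ exceeds any such constant. Put $\varepsilon_0=\Psi(\Delta/2)$ and $\nu=(1-\lambda)/\Delta$.

**The learner.** Use Lemma 2 to estimate every $P_k$ and $Q$ to accuracy $\nu\varepsilon_0/2$. Select any problem in the model that is this close to the estimates, and denote it with primes. With probability $1-O(\varepsilon_0)$, one exists and
$$\mathsf d(P_k,P_k')\le\nu\varepsilon_0,\qquad\mathsf d(Q,Q')\le\nu\varepsilon_0 .$$
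Define the 1-Lipschitz functions
$$F_k(z)=(1-\lambda)\max_{j\ne k}\Big\langle\phi'^{-1}(z)-\frac{a'_j+a'_k}2,\ \frac{a'_j-a'_k}{|a'_j-a'_k|}\Big\rangle .$$
For $j\neq k$ we have $F_j\ge-F_k$, so the cells $\{F_k<0\}$ are disjoint. The learner predicts $k$ on the $k$-th cell.

**Each cell carries one true class.** By (F1) and (F4), $Q_k'(F_k>-3\nu)\le10K\varepsilon_0$. Couple labelled samples $(Z,Y)$ and $(Z',Y')$ from the two targets so that $\mathbb P(|Z-Z'|>\nu)\le\varepsilon_0$. With probability at least $1-11K\varepsilon_0$, we have $F_{Y'}(Z)\le-2\nu$, and hence $F_j(Z)\ge2\nu$ for $j\ne Y'$. Therefore
$$Q(|F_k|\le\nu)\le11K\varepsilon_0,\qquad Q(F_k<0)\ge q_0/2 .$$
Apply Lemma 1 under $Q_j$ to $F_k$ or to $-F_k$, with $x_0=\Delta/4$. It shows that $Q_j(F_k<0)$ is either $O(\varepsilon_0)$ or $1-O(\varepsilon_0)$. Each cell $k$ thus carries all but $O(\varepsilon_0)$ of some class $\sigma(k)$. Since the cells are disjoint, $\sigma$ is a permutation. It remains to prove that $\sigma=\mathrm{id}$.

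**The permutation is trivial.** The event $\{Y'=k,\ Y=\sigma(k),\ |Z-Z'|\le\nu\}$ has probability at least $q_0/2$. Conditionally on it, the laws of $Z$ and $Z'$ have densities at most $2/q_0$ with respect to $Q_{\sigma(k)}$ and $Q'_k$. So (F3) gives $W_2(Q_{\sigma(k)},Q'_k)=O(1)$. The same argument gives $W_2(P_k,P'_k)=O(1)$.

Uniform mixtures are unaffected by $\sigma$, so
$$W_2(\phi_\#\bar P',\bar Q')\le2W_2(\bar P',\bar P)+W_2(\bar Q,\bar Q')=O(1).$$
We now use a standard stability argument (see Balakrishnan and Manole, 2025). Let $u=\frac12|\cdot|^2+h$, with convex conjugate $u^*$. Smoothness and strong convexity give
$$\frac{|z-\phi(x)|^2}{2(1+\lambda)}\le u(x)+u^*(z)-\langle x,z\rangle\le\frac{|z-\phi(x)|^2}{2(1-\lambda)}.$$
Among couplings of $\bar P'$ and $\bar Q'$, the one induced by the OT map $\phi'$ minimizes the expectation of the middle term. Hence
$$\|\phi'-\phi\|^2_{L^2(\bar P')}\le\frac{1+\lambda}{1-\lambda}W_2^2(\phi_\#\bar P',\bar Q')=O(1).$$
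It follows that $W_2(Q_k',Q_k)\le\|\phi'-\phi\|_{L^2(P_k')}+2W_2(P_k',P_k)=O(1)$, and so $W_2(Q_k,Q_{\sigma(k)})=O(1)$. If $\sigma(k)\neq k$, this distance is at least $(1-\lambda)W_2(P_k,P_{\sigma(k)})\ge(1-\lambda)\Delta$. That is impossible for large $\Delta$. $\square$

### C.5 Lower bounds in Theorem 1(a) and (b)

We start from a linear problem in two complex coordinates $(x,w)$. We then store $w$ along a direction that depends on other coordinates. This direction varies slowly enough to respect the assumptions, but looks independent from one sample to the next. The phase of $w$ is thereby hidden.

Below, $^*$ denotes the conjugate transpose, $\mathrm{TV}$ is total variation, and derivatives are measured in operator norm.

**Lemma 3 (Random directions).** For every $\delta>0$ there is $c>0$ such that, for all large $N$, there is a random $C^1$ map $\Xi:\mathbb R^N\to\mathbb C^N$ with the following properties. For every realization, $|\Xi|\le1$, and $\Xi$ and its derivative are $\delta$-Lipschitz.

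Put $\alpha(s)=(\mathrm{Im}\,\Xi(s)^*\partial_j\Xi(s))_{j\le N}$. Take at most $e^{cN}$ independent points $s_i\sim\mathcal N(0,I/4)$, independent of $\Xi$. The joint law of the triples $(s_i,\Xi(s_i),\alpha(s_i))$ is within $e^{-cN}$ in total variation of that of independent copies of a triple $(s,U,\alpha)$ such that:

1. $U$ is uniform on the unit sphere of $\mathbb C^N$ and independent of $(s,\alpha)$;
2. $(s,\alpha)$ and $(s,-\alpha)$ have the same law;
3. $\mathrm{TV}(s+J\alpha,s)\le\delta|J|$ for every real $J$.

*Proof.* Here $C$ and $C_1$ are absolute constants. Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,-1]$ and to $\pi/2$ on $[1,\infty)$. Put
$$\chi(t)=\bigotimes_{j=1}^N\big(\cos\vartheta(t_j),\sin\vartheta(t_j)\big)\in\mathbb R^{2^N},\qquad F=G\chi,$$
where $G$ is an $N\times2^N$ matrix of independent circular complex Gaussians of variance $1/N$.

*Local bounds.* Let $\omega$ be uniform on $\{\pm1\}^N$. The entries of $\chi(t)$ are the coefficients of $\exp(i\sum_j\omega_j\vartheta(t_j))$ in the orthonormal basis $\prod_{j\in I}(i\omega_j)$, $I\subset\{1,\dots,N\}$. Differentiate this exponential at most three times along unit vectors. The result is the exponential times a bounded number of products of at most three Rademacher sums, whose coefficient vectors have bounded norm. By Hölder's and Khintchine's inequalities, the first three derivatives of $\chi$ have norm at most $C$.

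Fix $t_0$, and let $t-t_0$, $v$ and $v'$ range over the unit ball. The vectors $\chi'(t)[v]$ form a set of radius at most $C$ that is a $C$-Lipschitz image of a product of unit balls. The same holds for $\chi''(t)[v,v']$. By (F6), both sets have width at most $C\sqrt N$. By (F6), (F1) and the chi-squared tail bound, with probability at least $1-e^{-cN}$,
$$|F(t_0)|\ge\tfrac34,\qquad\|F'(t)\|,\|F''(t)\|\le C_1\quad\text{for }|t-t_0|\le1 .$$
Take $C_1\ge1$, put $r_0=1/(4C_1)$, and define the closed set
$$\mathcal B=\{|F|\le\tfrac12\}\cup\{\|F'\|\ge2C_1\}\cup\{\|F''\|\ge2C_1\}.$$
On the preceding event, $\mathrm{dist}(t_0,\mathcal B)\ge r_0$.

*Global bounds.* Take a Lipschitz function with values in $[0,1]$ that equals $0$ within distance $r_0/3$ of $\mathcal B$ and $1$ beyond distance $2r_0/3$. Apply (F7) with $3\sqrt\eta=r_0/6$. The resulting function $\zeta$ vanishes near $\mathcal B$ and equals $1$ beyond distance $5r_0/6$. Its gradient is $C$-Lipschitz, and is bounded by $C$ because $0\le\zeta\le1$.

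So $\zeta F/|F|$, extended by zero, is $C$-Lipschitz with $C$-Lipschitz derivative. Set
$$\Xi(s)=(\zeta F/|F|)(s/\ell),$$
with $\ell\geq1$ large in terms of $\delta$.

*Independence.* Two points $s_i,s_{i'}$ have a coordinate in which the first is below $-\ell$ and the second above $\ell$, except with probability $(1-\Psi(2\ell)^2)^N$. When they do, $F$ uses disjoint columns of $G$ near $s_i/\ell$ and near $s_{i'}/\ell$. Given points for which this holds pairwise, the pairs $(F,F')(s_i/\ell)$ are independent. Also $\zeta=1$ near each $s_i/\ell$, except with exponentially small probability. After decreasing $c$, a union bound gives the total variation statement, with $(s,U,\alpha)$ computed from $F/|F|$.

*The law at one point.* We have $\partial_j\chi(t)=\vartheta'(t_j)\chi_j(t)$, where $\chi(t),\chi_1(t),\dots,\chi_N(t)$ are orthonormal. Therefore
$$U=\frac{G_0}{|G_0|},\qquad\alpha_j=\frac{\vartheta'(s_j/\ell)\,\xi_j}{\ell\sqrt{2N}\,|G_0|},$$
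where $s$, the circular Gaussian vector $G_0$ of covariance $I/N$, and the standard normals $\xi_j$ are independent. Properties 1 and 2 follow.

For property 3, condition on $e_j=J\xi_j/(\ell\sqrt{2N}|G_0|)$. Coordinate $j$ is moved by $\psi_j(s_j)=e_j\vartheta'(s_j/\ell)$, with $|\psi_j|,|\psi_j'|\le C|e_j|$. If $C|e|\le1/2$, a change of variables and Gaussian integration by parts give
$$\mathrm{KL}(s+J\alpha\,\|\,s)=\sum_j\mathbb E\big[2\psi_j^2+\psi_j'-\log(1+\psi_j')\big]\le3C^2|e|^2 .$$
By Pinsker's inequality, the conditional total variation is at most $2C|e|$. This bound is trivial when $C|e|>1/2$. Finally $\mathbb E|G_0|^{-2}=N/(N-1)$, so $\mathbb E|e|^2\le J^2/\ell^2$. Taking $\ell$ large concludes. $\square$

**Lemma 4 (Hiding a phase).** Fix the following data:

- a symmetric real-linear map $H$ on $\mathbb C^2=\mathbb R^4$ with $\|H\|<\lambda$;
- a bounded map $e:\mathbb R^3\to\mathbb C^2$ with Lipschitz constant less than one;
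- points $(x_k,w_k)$ with $|x_j-x_k|\ge\Delta$ and $|w_j-w_k|\le L|x_j-x_k|$ for $j\neq k$.

For a uniform label $k$ and a standard Gaussian $\xi\in\mathbb R^3$, put
$$(x,w)=(x_k,w_k)+e(\xi),\qquad(x',w')=(I+H)(x,w),\qquad J=\mathrm{Im}(\overline{w'}w).$$
For every small enough $\delta$ there is $c>0$ such that, for all large $d$, there is a random problem satisfying Assumptions 1–4 with the following property. The joint law of at most $e^{cd}$ labelled samples, averaged over the problem, is within $e^{-cd}$ in total variation of that of independent labelled samples of the form
$$(x,wU,s)\ \text{ in the source},\qquad(x',w'U,s+J\alpha)\ \text{ in the target}.\tag{5}$$
Here $(s,U,\alpha)$ is as in Lemma 3 and is independent of $(k,\xi)$.

*Proof.* Let $N=\lfloor(d-2)/3\rfloor$ and work in $\mathbb C\times\mathbb C^N\times\mathbb R^N$, padding with zeros. Take uniform proportions and
$$g_k(\xi,\xi')=(x,w\,\Xi(s),s),\qquad s=\xi'/2,$$
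where $\xi'$ is standard Gaussian in $\mathbb R^N$. The Lipschitz constant of $g_k$ is at most $\max(\mathrm{Lip}\,e,\frac12)+\delta\sup|w|$, which is at most one for small $\delta$. Since
$$g_j-g_k=(x_j-x_k,(w_j-w_k)\Xi(s),0)$$
and $|\Xi|\le1$, Assumptions 1 and 2 hold.

For $y=(x,z)\in\mathbb C\times\mathbb C^N$, let $A_sy=(x,\Xi(s)^*z)$, so that $\|A_s\|\le1$. Fix a smooth $[0,1]$-valued function $\zeta_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$h(y,s)=\tfrac12\zeta(y)\langle A_sy,HA_sy\rangle,\qquad\zeta(y)=\zeta_0\big(\eta\log(1+|y|^2)\big).$$
We have $|y||\nabla\zeta|+|y|^2\|\nabla^2\zeta\|=O(\eta)$. So the $yy$ block of the Hessian of $h$ has norm at most $\|H\|+O(\eta)$. Choose $\eta$ so that this is less than $\lambda$ and $\zeta=1$ near the source supports.

The other blocks exist almost everywhere and contain a derivative of $\Xi$ in every term. As $\zeta$ has bounded support, they are $O(\delta)$ uniformly in $N$. Assumption 3 follows for small $\delta$.

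At a point where $|\Xi(s)|=1$, the norm is maximal, so $\Xi^*\partial_j\Xi=i\alpha_j(s)$. Differentiating $h$ at $(x,w\Xi(s),s)$ gives
$$\nabla_xh=x'-x,\qquad\nabla_zh=(w'-w)\Xi(s),\qquad\partial_{s_j}h=\mathrm{Re}\big(\overline{(w'-w)}\,w\,(-i\alpha_j)\big)=J\alpha_j .$$
Thus $\phi(x,w\Xi(s),s)=(x',w'\Xi(s),s+J\alpha(s))$, and Lemma 3 gives (5). $\square$

We apply Lemma 4 to the $2n$ training samples and one target test sample, decreasing $c$ if needed. Worst-case risk is at least the risk averaged over the random problem. It therefore suffices to bound the risk in experiment (5) and subtract $e^{-cd}$.

**Proof of Theorem 1(b).** Put $\psi=\pi/K$ and $B=\sin^2\psi+L^2$. Take $e=0$ and
$$x_k=\frac{\Delta e^{2ik\psi}}{2\sin\psi},\qquad w_k=Lx_k,\qquad H_+=\frac{\sin\psi}{B}\begin{pmatrix}-\sin\psi&iLe^{i\psi}\\-iLe^{-i\psi}&\sin\psi\end{pmatrix}.$$
Let $H_-$ be the entrywise conjugate of $H_+$. Both matrices are Hermitian, with norm $\sin\psi/\sqrt B=\lambda/\rho<\lambda$. Apply Lemma 4 to each, with the same $\delta$.

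Write $(I+H_+)(1,L)=(u,u_2)$. Then $(I+H_-)(1,L)=(\bar u,\bar u_2)$, and
$$u=\frac{L^2}{B}\big(1+ie^{i\psi}\sin\psi\big)=\frac{L^2\cos\psi}{B}\,e^{i\psi}.$$
Consequently $ux_k=\bar ux_{k+1}$, with indices modulo $K$. Moreover $|w'|=|u_2||x_k|$ and $|J|=L|x_k|^2|\mathrm{Im}\,u_2|$ depend neither on $k$ nor on the choice of $H_\pm$.

By properties 1 and 2 of Lemma 3, in experiment (5), target class $k$ under $H_+$ has exactly the law of target class $k+1$ under $H_-$. The source laws also agree. The training data and test point thus have the same joint law under both hypotheses, while the test label is shifted by one. For any learner, the two error probabilities sum to at least one, so one of them is at least $1/2$. $\square$

**Proof of the lower bound in Theorem 1(a).** Take $0<\lambda_1<\lambda$, $0<\theta<1$ and $R>0$. Put $\kappa_1=\sqrt{1-\lambda_1^2}$ and $\beta_1=\kappa_1-\lambda_1L$. Let
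$$x_k=k\Delta,\qquad w_k=R+ikL\Delta,\qquad e(\xi)=\theta(\tilde\xi_1,\tilde\xi_3+i\tilde\xi_2),$$
where $\tilde\xi$ is the projection of $\xi$ onto a large centered ball. Let $H$ vanish on the coordinates $(\mathrm{Im}\,x,\mathrm{Re}\,w)$ and act on $(\mathrm{Re}\,x,\mathrm{Im}\,w)$ by
$$\lambda_1\begin{pmatrix}-\lambda_1&-\kappa_1\\-\kappa_1&\lambda_1\end{pmatrix}.$$
Then $\|H\|=\lambda_1$.

In experiment (5), the labelled test sample is independent of the training data and their labels. Its law is unchanged if $w'U$ is replaced by $|w'|U$. We make three further replacements in this law.

1. Replace $s+J\alpha$ by $s$. This costs at most $\delta\sup|J|$ in total variation.
2. Replace $\tilde\xi$ by $\xi$. This costs at most the Gaussian mass outside the ball.
3. Replace $|w'|=|R+\theta\xi_3+i\,\mathrm{Im}\,w'|$ by $|R+\theta\xi_3|$. This cost tends to zero as $R\to\infty$.

To justify item 3, note that $(k,x',\mathrm{Im}\,w')$ is independent of $\xi_3$ and does not depend on $R$. For each fixed real $y$, the density of $|R+\theta\xi_3+iy|-R$ converges pointwise to that of $\theta\xi_3$. Scheffé's lemma and dominated convergence apply.

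After these replacements, the only information on the label is
$$x'/\kappa_1=\kappa_1\,\mathrm{Re}\,x-\lambda_1\,\mathrm{Im}\,w\ \sim\ \mathcal N(k\beta_1\Delta,\theta^2).$$
The Bayes risk is then at least $\Psi(\beta_1\Delta/(2\theta))$. Choose $\lambda_1$ and $\theta$ so that this exceeds $\frac34\Psi(\beta\Delta/2)$. Then choose the ball, $R$, $\delta$ and a lower bound on $d$, in that order, so that the total variation errors sum to at most $\frac14\Psi(\beta\Delta/2)$. This gives $\mathcal R(d,n)\ge\frac12\Psi(\beta\Delta/2)$ for $n\le e^{cd}$, and completes the proof of Theorem 1. $\square$
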